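# Odd Nets and the Limits of the Decomposition Theorem for Maximum Weight Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite graph with positive integral edge weights, the decomposition theorem of Kao, Lam, Sung, and Ting computes the maximum weight of a matching in two parts: solve the top weight levels, subtract an optimal dual solution, and solve what remains. Huang and Kavitha showed that this fails for a triangle with three pendant edges. We prove that their graph is the only obstruction, up to replacing the edges of the triangle by odd paths. The theorem holds in a graph, for all weights and all optimal duals supported on blossoms, exactly when the graph has no such subgraph.

In arbitrary graphs, one application overestimates the optimum by a factor of up to 3/2, and repeated application by a factor of up to 2. If the dual need not be optimal but must be chosen from the top levels alone, the best factor is 6/5 for real duals, 4/3 in expectation for random integral duals, and 7/5 for integral duals. All five constants are tight. For bipartite capacitated b-matching, we show that the worst-case cost of never decreasing a dual variable is a factor between (1+√2)/2 and 4/3.

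## 1. Introduction.

Let G = (V, E) be a simple graph with weights w: E → {1, …, W}, and let mw(G) be the maximum weight of a matching in G. For 0 ≤ i ≤ W, put w_i(e) = w(e) − (W − i). Let G_i be the graph on V formed by the edges with w_i(e) > 0, weighted by w_i. Thus G_i consists of the top i weight levels, and G_W = G.

For a dual solution d of the matching linear program, let G − d be obtained by reducing each edge weight by the amount that d pays for the edge. Edges whose weight is no longer positive are discarded. Kao et al. [12] proved that if G is bipartite and d is any minimum weight cover of G_i by vertex potentials, then

mw(G) = mw(G_i) + mw(G − d).  (1)

Applying (1) one level at a time reduces the weighted problem to W unweighted ones. No dual variable is ever decreased.

General graphs also admit a reduction to W unweighted problems (Gabow [9], Huang and Kavitha [11], Pettie [16]). Huang and Kavitha obtain in addition an integral optimal dual for every G_i. These reductions shrink and reopen blossoms, and they take back dual values assigned earlier. Huang and Kavitha [11, Section 2.2] observe that (1) itself fails. For a triangle of weight 3 with three pendant edges of weight 2, its two sides are 5 and 6.

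Their example leaves three questions. In which graphs does (1) hold? How large can the error be? How much of the error can a better choice of d avoid? We answer all three.

An *odd net* is a cycle made of three paths of odd length, together with three edges that join the ends of these paths to three distinct vertices off the cycle. The example above is the smallest odd net. We show that (1) holds for all weights and all optimal duals supported on blossoms if and only if G has no odd net as a subgraph. In every other graph, some weight function defeats all optimal duals.

Table 1 gives the quantitative answers. A *rule* chooses a feasible dual d from the weighted graph G_i alone, and the cost of d replaces mw(G_i) in (1). The best rule loses a factor of exactly 6/5. The agreement with the ratio in the example of [11] is accidental, since (1) itself can lose 3/2.

**Table 1.** Worst-case ratio to mw(G) in general graphs, for W ≥ 2. In bipartite graphs with vertex potentials, every entry is 1.

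| Form of the decomposition | Lower bound | Upper bound | Result |
|---|---|---|---|
| One application of (1) | 3/2 | 3/2 | Theorem 2 |
| W applications of (1) | 2 − 1/(⌊W/2⌋+1) | 2 − 1/W | Theorem 2 |
| Best rule | 6/5 | 6/5 | Corollary 1 |
| Best random integral rule | 4/3 | 4/3 | Corollary 1 |
| Best integral rule | 7/5 | 7/5 | Corollary 1 |
| Best sum of W unweighted subgraphs | 3/2 | 3/2 | Theorem 4 |

Earlier work gives a rule with factor 3/2: apply the theorem of Kao et al. to the bipartite double cover and pay the integrality gap of fractional matchings. The same loss occurs when Bernstein et al. [2] apply the related unfolding of [12] to general graphs. Bernstein and Chen [1] and Chen [3] obtain nearly lossless approximate reductions by other methods, which do not address (1). We know of no earlier lower bound for (1) beyond the example in [11]. Forbidden odd subdivisions characterize other properties of matchings; see Lovász [15] and Ding et al. [7].

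**Bipartite capacitated b-matching.** The second algorithm of [11] treats bipartite graphs with vertex quotas and edge capacities. Its vertex potentials only increase, but the dual variables of the edges can decrease. We show that this is unavoidable, even on a path with three edges. The worst-case cost of forbidding decreases is a factor between (1+√2)/2 and 4/3. We do not determine this constant exactly.

## 2. The decomposition theorem in general graphs.

We first recall the dual program. Let Ω be the family of odd subsets of V with at least three vertices, and write k_B = (|B| − 1)/2. A *dual* is a nonnegative vector d = (y, z) indexed by V and Ω. For e = uv, put

d(e) = y_u + y_v + Σ_{B ⊇ e} z_B,  cost(d) = Σ_v y_v + Σ_B k_B z_B.

The dual is *feasible* for G_i if d(e) ≥ w_i(e) for all e ∈ E. An edge is *tight* if equality holds. The minimum cost of a feasible dual is mw(G_i) (Edmonds [8]), and a dual attaining it is *optimal*.

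Functions on edges are extended to edge sets by summation. A matching *fills* B if it has k_B edges inside B. Every matching N satisfies

d(N) ≤ cost(d),  (2)

with equality if and only if N covers every v with y_v > 0 and fills every B with z_B > 0. Hence every dual d satisfies

mw(G) ≤ cost(d) + mw(G − d).  (3)

We write ν(H) for the maximum size of a matching in H. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use two classical facts.

- **(F1)** Every graph H has a vertex set S such that all components K of H − S are factor-critical and ν(H) = |S| + Σ_K (|K| − 1)/2. See Diestel [6, Theorem 2.2.3].
- **(F2)** A factor-critical graph with at least three vertices has an odd cycle whose contraction leaves the graph factor-critical. The first cycle of an odd ear decomposition has this property (Lovász [14]).

**Definition 1.** Let d be an optimal dual for G_i, and call the sets B with z_B > 0 its *blossoms*. We say that d is a *blossom dual* if the following hold.

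(i) The blossoms form a laminar family.

(ii) For each blossom B and each v ∈ B, some perfect matching of B − v consists of tight edges and fills every blossom contained in B.

Edmonds' algorithm produces duals of this kind. In a bipartite graph they are exactly the minimum weight covers by vertex potentials.

Given a blossom dual, let Ĝ be the multigraph obtained from G by shrinking each maximal blossom and discarding loops. We call its vertices *nodes*. Let κ be the sum of k_B over the maximal blossoms. Fix a maximum weight matching M of G_i, and let M̂ consist of its edges between different nodes.

**Lemma 1.** *The set M̂ is a matching of tight edges in Ĝ. Suppose that a matching N̂ of Ĝ covers every node covered by M̂. Then adding κ tight edges to N̂ gives a matching N of G with d(N) = cost(d).*

*Proof.* We have cost(d) = w_i(M) ≤ d(M) ≤ cost(d). So M consists of tight edges, fills every blossom, and misses only vertices with y_v = 0. In particular, at most one edge of M leaves any blossom.

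Choose a vertex v in each node. If N̂ covers the node, take the endpoint of the covering edge. Otherwise M̂ does not cover the node either, and we take the vertex that M misses. In each maximal blossom B, add the matching of B − v given by Definition 1. The result fills every blossom and misses only vertices missed by M, so equality holds in (2). ∎

The next lemma is a variant of the algorithm of Huang and Kavitha [11], with (F1) in place of their pseudo-blossoms. The existence of integral optimal duals is due to Cunningham and Marsh [5]. We include the proof because we need property (4). Write x⁺ = max(x, 0).

**Lemma 2.** *There are integral blossom duals d^i = (y^i, z^i) for G_i, 0 ≤ i ≤ W, such that d^0 = 0, each d^i depends only on the weighted graph G_i, and*

Σ_{B ∋ v} (z_B^{i−1} − z_B^i)⁺ ≤ y_v^i − y_v^{i−1}  for all v and all i ≥ 1.  (4)

*Proof.* Given d^{i−1}, form Ĝ and κ. Let H be the subgraph of tight edges of Ĝ. These edges all belong to G_i. Choose S in H by (F1), breaking ties in a fixed way, and update the dual as follows.

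- For each node of S, add 1 to y_v for all its vertices v. If the node is a blossom B, subtract 1 from z_B.
- For each component of H − S, let B be the union of its nodes. This set has odd size. If |B| ≥ 3, add 1 to z_B.

Integrality, nonnegativity, laminarity, and (4) are immediate. The dual stays zero as long as G_i has no edges, so d^i depends only on G_i.

The value d(e) rises by exactly 1 if e lies inside a node or inside a component of H − S. It rises by at least 1 on the other edges of H, and it falls on no edge. Every edge that was not tight had slack at least 1. Hence d^i is feasible for G_i.

Tight edges inside nodes and components stay tight. Thus the surviving blossoms still satisfy Definition 1(ii). For a new blossom B and v ∈ B, take a perfect matching of its component minus the node containing v, and extend it inside the nodes.

By (F1), the cost rises by ν(H) + κ. Augment M̂ to a maximum matching of H and apply Lemma 1. This gives a matching N with ν(H) + κ edges and w_{i−1}(N) = cost(d^{i−1}). Therefore w_i(N) = cost(d^i), and d^i is optimal. ∎

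Our examples leave no freedom in the choice of an optimal dual, for the following reason.

**Lemma 3.** *Suppose that all edges of a graph have the same weight L > 0, and that each component is a single vertex or has a Hamiltonian cycle of odd length. Then the only optimal dual puts z_B = L on the vertex set B of each nontrivial component and is zero elsewhere.*

*Proof.* Choose one vertex in each component. Some maximum matching misses exactly these vertices and uses only edges of the Hamiltonian cycles. An optimal dual attains equality in (2) for every such matching. Hence y = 0. A set B with z_B > 0 contains at most one missed vertex, so it lies within one component.

Let the cycle of this component have length 2k + 1, and let m of its edges lie inside B. The cycle has 2k + 1 maximum matchings, and each of its edges belongs to k of them. All of them fill B, so mk = (2k + 1)k_B. Thus m is a positive multiple of 2k + 1, and B is the whole component. Feasibility and optimality now give z_B = L. ∎

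Applying (1) one level at a time gives the following procedure, which we call *the recursion*.

1. Set d^0 = 0.
2. For s = 1 to W:
   - (a) Let H_s be the graph on V formed by the edges with w(e) − d^{s−1}(e) = W − s + 1.
   - (b) Choose an integral optimal dual for H_s with unit weights, and add it to d^{s−1} to obtain d^s.
3. Return cost(d^W) = Σ_s ν(H_s).

By induction, G − d^s has integral weights at most W − s. Thus d^s is feasible for G_s, and the returned value is at least mw(G).

### 2.1. The graphs in which the theorem holds.

Odd nets enter through the following lemma. The three vertices of degree 3 in an odd net are its *corners*. Subgraphs need not be induced.

**Lemma 4.** *Suppose that G has no odd net, that G[B] is factor-critical, and that |B| = 2k + 1. Then every matching of G has at most k + 1 edges meeting B.*

*Proof.* We first show that contracting an odd cycle C cannot create an odd net. Suppose that G/C has one, and let x be the contracted vertex. If x is outside the net or is a leaf of it, then G contains the same net. If x has degree 2 in the net, its two edges end at vertices of C that are joined by an even path in C. Inserting this path gives an odd net in G.

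Now let x be a corner. Its two cycle edges end at vertices c_1, c_2 of C, and its pendant edge ends at c_3. These vertices cut C into three arcs, possibly of length zero. If all three arcs are odd, then C and the three edges form an odd net in G.

Otherwise exactly two arcs are even. Let c be their common end. They provide even paths P_1, P_2, P_3 from c to c_1, c_2, c_3, possibly of length zero, that meet only at c. Insert P_1 and P_2 into the cycle of the net and make c the corner. Its pendant edge is the first edge of P_3, or the original pendant edge if P_3 has length zero. Again G has an odd net, a contradiction.

We now prove the lemma by induction on k, for all graphs at once. The case k = 0 is trivial. Let k ≥ 1, and let N be a matching all of whose edges meet B.

*Case 1: G[B] is a cycle without chords.* Suppose that |N| ≥ k + 2. Let j vertices of B be matched to vertices outside B, and let ℓ be unmatched. Since |N| = j + (2k + 1 − j − ℓ)/2, we have j − ℓ ≥ 3.

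List these j + ℓ vertices in cyclic order. The other vertices of B are matched along the cycle. So the list has odd length, and the arc between consecutive entries is odd. Deleting two consecutive entries preserves both properties.

While the list contains an unmatched vertex, delete it together with the next entry. This never decreases j − ℓ, so at least three entries remain. Then delete consecutive pairs until exactly three remain. The cycle and the edges of N at these three vertices form an odd net, a contradiction.

*Case 2: G[B] is not such a cycle.* There is an odd cycle C in G[B], with fewer than |B| vertices, whose contraction leaves G[B] factor-critical. Indeed, take the cycle from (F2). If it is Hamiltonian, it has a chord, and we take instead the odd cycle that the chord cuts off. Contracting that cycle leaves a graph with an odd Hamiltonian cycle.

Let C have 2m + 1 vertices. By induction, at most m + 1 edges of N meet C. Delete them all, except for one edge leaving C if there is one. At most m edges are deleted. What remains is a matching of G/C whose edges all meet a factor-critical set of size 2(k − m) + 1. Since G/C has no odd net, induction gives |N| − m ≤ k − m + 1. ∎

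**Theorem 1.** *The following are equivalent for a graph G.*

*(a) G has no odd net as a subgraph.*

*(b) For all W, w, and i, equation (1) holds for every blossom dual d of G_i.*

*(c) For all W, w, and i, equation (1) holds for some optimal dual d of G_i.*

*(d) For all W and w, there are integral optimal duals for G_1, …, G_W with d^1 ≤ ⋯ ≤ d^W in every coordinate.*

*When these hold, the recursion returns mw(G) whenever it chooses blossom duals in step 2(b).*

*Proof.* (a) ⇒ (b). Put h = W − i and r(e) = w(e) − d(e). Then r(e) ≤ h for all edges, with equality on tight edges.

Start with a maximum weight matching of G − d. For each maximal blossom B in turn, delete the edges meeting B, except for one edge leaving B if there is one. By Lemma 4, this deletes at most k_B edges. What remains is a matching of Ĝ. Thus a matching N̂ of maximum r-weight in Ĝ satisfies

r(N̂) ≥ mw(G − d) − hκ.

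We now use the standard exchange argument from the bipartite case. Choose N̂ of maximum r-weight with |N̂ ∩ M̂| as large as possible. Suppose that some node is covered by M̂ but not by N̂. The path of M̂ △ N̂ starting there has at least as many edges of M̂ as of N̂. The former have r-weight h ≥ 0, and the latter have r-weight at most h. Switching along the path contradicts the choice of N̂.

Hence Lemma 1 applies, and it gives a matching N with

w(N) = d(N) + r(N) = mw(G_i) + r(N̂) + hκ ≥ mw(G_i) + mw(G − d).

The reverse inequality is (3).

(b) ⇒ (c). Blossom duals exist by Lemma 2.

(c) ⇒ (a). Suppose that G has an odd net whose cycle has length 2k + 1. Put L = |V|, W = 2L, and i = L. Give weight 2L to the cycle edges, weight L to the three pendant edges, and weight 1 to all other edges.

By Lemma 3, the only optimal dual d of G_i puts L on the vertex set of the cycle. Its cost is kL. Every edge of the net has weight L in G − d, and the net has a perfect matching with k + 2 edges. So the right side of (1) is at least (2k + 2)L.

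On the other hand, putting L on each cycle vertex pays for all edges of the net. The other edges contribute at most |V|/2 to a matching. Hence mw(G) < (2k + 2)L.

(a) ⇒ (d). Run the recursion with integral blossom duals. Each G − d^s is a subgraph of G, so it has no odd net and satisfies (b). Applying (1) at every step gives cost(d^W) = mw(G). The first i steps form a complete run on G_i, so also cost(d^i) = mw(G_i). This proves the last assertion as well.

(d) ⇒ (c). The dual d^W − d^i is feasible for G − d^i. Hence mw(G − d^i) ≤ mw(G) − mw(G_i), and (3) gives equality. ∎

Some restriction on the dual is needed in (b), even in bipartite graphs. Take a path with weights 1, 2, 1 and an isolated vertex. Putting z_B = 1 on the middle edge together with the isolated vertex is optimal for G_1, and it violates (1).

### 2.2. The loss with optimal duals.

We next measure the error of (1) and of the recursion in arbitrary graphs. The upper bound for the recursion is a greedy argument over weight thresholds, as in Crouch and Stubbs [4]. The lower bound uses the pattern of nested matchings in the online lower bound of Gamlath et al. [10]. We turn these matchings into odd cycles and lift them, so that no odd set pays for an edge of a later level.

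**Theorem 2.**

1. *For every optimal dual d of G_i, we have mw(G_i) + mw(G − d) ≤ (3/2)·mw(G).*
2. *The recursion returns at most (2 − 1/W)·mw(G).*
3. *For every W and ε > 0, there is a graph in which the optimal dual is unique at every step and the recursion returns at least (2 − 1/(⌊W/2⌋ + 1) − ε)·mw(G).*

*In particular, the constant 3/2 is tight for W = 2, and the worst ratio of the recursion over all W is 2.*

*Proof.* *Part 1.* Put h = W − i and r = w − d. Let M′ and M″ be maximum weight matchings of G_i and G − d. Each edge of M′ meets at most two edges of M″, whose total r-weight is at most 2h. Adding to M′ the edges of M″ that are disjoint from it therefore gives

mw(G) ≥ w_i(M′) + r(M″)/2.

Also mw(G) ≥ r(M″). Add half of this inequality to the previous one.

*Part 2.* Build a matching N as follows. For t = W, …, 1, add a maximum matching of the edges of weight t whose endpoints are still unmatched. Let g_t be the number of edges of N with weight at least t.

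Consider any matching whose edges have weight at least t. At most 2g_{t+1} of its edges meet the vertices matched before step t. The others have weight exactly t, so there are at most g_t − g_{t+1} of them. Hence ν(H_{W+1−t}) ≤ g_t + g_{t+1}. Summing over t gives

Σ_s ν(H_s) ≤ 2w(N) − |N| ≤ (2 − 1/W)·w(N).

*Part 3.* Let L be a large even integer. Take disjoint sets U_1, …, U_W with |U_1| = L + 1 and |U_g| = L for g ≥ 2. The elements of U_g have *generation* g.

For each s, we define a directed cycle D_s through U_1 ∪ ⋯ ∪ U_s. It starts with one element of U_1. For g = 1, …, ⌊s/2⌋, it then alternates L times between U_{s+1−g} and U_g, beginning in U_{s+1−g}. If s is odd, it ends with the L remaining elements of U_{(s+1)/2}. The cycle has odd length sL + 1. The generations of any two consecutive elements sum to at most s + 1.

Choose a prime q > WL + 1 and put Q = q^{W−1}. The vertex set of G is (U_1 ∪ ⋯ ∪ U_W) × ℤ_Q. For each arc (u, u′) of D_s and each x ∈ ℤ_Q, join

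(u, x) to (u′, x + q^{W−s})

by an edge of *level* s and weight W + 1 − s.

Let A_s be the subgroup of ℤ_Q generated by q^{W−s}. It has order q^{s−1}. One turn around D_s adds (sL + 1)q^{W−s} to the second coordinate, and this element also generates A_s. So the edges of level s form disjoint odd cycles, one on each set

(U_1 ∪ ⋯ ∪ U_s) × (x + A_s).

Call these sets the *s-blocks*. An edge of level t lies inside an s-block if and only if t ≤ s. In particular, edges of different levels are distinct, so G is simple.

We claim that H_s consists of the edges of levels 1, …, s, and that step s puts z_B = 1 on every s-block and nothing elsewhere. Assume this for the earlier steps. An edge of level t < s has been reduced s − t times, and the other edges have not been reduced. This proves the first assertion. The second follows from Lemma 3.

It follows that ν(H_s) ≥ QsL/2, so the recursion returns at least QL·W(W + 1)/4.

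To bound mw(G), give each vertex of generation g the potential (W/2 + 1 − g)⁺. An edge of level s receives at least W + 2 − (s + 1), which is its weight. Hence mw(G) ≤ Q(Lσ + W/2), where σ = W(W + 2)/8 for even W and σ = (W + 1)²/8 for odd W.

As L grows, the resulting lower bound on the ratio tends to W(W + 1)/(4σ). For both parities this equals 2 − 1/(⌊W/2⌋ + 1). ∎

### 2.3. The best repair: monotone duals.

We now give up optimality and keep the property that dual values are never taken back.

**Definition 2.** A *chain* is a sequence of duals d^1 ≤ ⋯ ≤ d^W, ordered in every coordinate, with d^i feasible for G_i. It has *ratio* ρ if cost(d^i) ≤ ρ·mw(G_i) for every i. For a random chain, we use the expected cost.

An odd set is the cheapest way to pay for the edges inside it, but its cost is wasted if the blossom is later dissolved. Vertex potentials cost more at first and can be reused. We balance the two, in the spirit of rent-or-buy problems (Karlin et al. [13]). Property (4) lets us do this separately for each odd set.

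A *substitute* for B ∈ Ω is a dual, supported on vertices and subsets of B, that pays at least 1 for every pair of vertices in B. We require its vertex values a_{B,v} to be at most 1. Let α_B be the cost of its vertex part and β_B the cost of its odd-set part.

**Lemma 5.** *Suppose that every blossom B occurring in Lemma 2 has a substitute with*

α_B + β_B ≤ ρk_B  and  β_B ≤ (ρ − 1)|B|,  (5)

*where ρ ≥ 1. Then G has a chain of ratio ρ. The chain is integral if the substitutes are. Random substitutes satisfying (5) in expectation give a random chain of ratio ρ.*

*Proof.* Let (y^i, z^i) be the duals of Lemma 2. Let p_B^i and q_B^i be the total increase and the total decrease of z_B in the first i steps. Then p_B^i = z_B^i + q_B^i. Summing (4) over all vertices and steps gives

Σ_B |B|·q_B^i ≤ Σ_v y_v^i.  (6)

The i-th dual of our chain has vertex values y_v^i + Σ_{B ∋ v} a_{B,v} z_B^i. Its odd-set part is the sum, over all B, of p_B^i times the odd-set part of the substitute for B.

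The vertex values are nondecreasing in i by (4), because a_{B,v} ≤ 1. The odd-set values are nondecreasing because p_B^i is. Each substitute is present at least z_B^i times, so the dual is feasible for G_i. Its cost is

Σ_v y_v^i + Σ_B (α_B + β_B) z_B^i + Σ_B β_B q_B^i.

By (5) and (6), this is at most ρ(Σ_v y_v^i + Σ_B k_B z_B^i) = ρ·mw(G_i). The expression is linear in α_B and β_B, which gives the random version. ∎

**Theorem 3.**

1. *If G has no odd cycle shorter than 2k + 1, where k ≥ 1, it has a chain of ratio ρ_k = 1 + k/(2k² + 2k + 1). In particular, every graph has a chain of ratio 6/5.*
2. *Every graph has a random integral chain of ratio 4/3.*
3. *Every graph has an integral chain of ratio 7/5.*

*In each case, d^i is chosen from G_i alone. None of the constants can be lowered, even for W = 2 and for chains chosen with full knowledge of G.*

*Proof.* Let B be a blossom with |B| = 2m + 1. We give substitutes that depend only on B.

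*Part 1.* Since G[B] contains an odd cycle, m ≥ k. Put D = 2m² + 2m + 1. Give each vertex of B the value m²/D, and give B the value (2m + 1)/D. Every pair receives exactly 1, and

α_B + β_B = m(m + 1)(2m + 1)/D = ρ_m·m,  β_B = (ρ_m − 1)(2m + 1).

The numbers ρ_m decrease with m, so (5) holds with ρ = ρ_k.

*Parts 2 and 3.* For 0 ≤ j ≤ m, give value 1 to 2j vertices of B. If j < m, also give value 1 to the set of remaining vertices. This substitute has α_B + β_B = m + j and β_B = m − j.

For part 2, take j = m with probability 1/3 and j = 0 otherwise. The two expectations are 4m/3 and 2m/3, so (5) holds with ρ = 4/3.

For part 3, take j = ⌊2m/5⌋. Then m + j ≤ 7m/5. For m ≥ 2, we have m − j ≤ (3m + 4)/5 ≤ 2(2m + 1)/5. For m = 1, we have m − j = 1 ≤ 6/5. So (5) holds with ρ = 7/5.

*Lower bounds.* Let K be a set of 2k + 1 vertices carrying either a cycle or a complete graph, with edges of weight 2. Attach a pendant edge of weight 1 to each vertex of K, and let P be the matching of pendant edges. Then mw(G_1) = k. Also mw(G_2) = 2k + 1, as shown by P and by the dual that puts 1 on each vertex of K.

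Consider any chain, and write c_i = cost(d^i) and p = d^1(P). Applying (2) to d^2 − d^1 and P gives

c_2 − c_1 ≥ 2k + 1 − p.  (7)

First let K carry a cycle. There are 2k + 1 matchings that consist of one pendant edge and k cycle edges. Summing (2) over them gives (2k + 1)c_1 ≥ k(2k + 1) + p. Adding (7), we obtain

2k·c_1 + c_2 ≥ (k + 1)(2k + 1).

For a chain of ratio ρ, the left side is at most ρ(2k² + 2k + 1). Hence ρ ≥ ρ_k.

Now let K carry a complete graph, and let d^1 = (y, z) be integral. We claim that 2c_1 − p ≥ 2k. In this linear expression, each y_v has coefficient 1. The coefficient of z_B is |B| − 1 minus the number of pendant edges inside B. It is nonnegative and at least |B ∩ K| − 1.

Let K_0 be the set of vertices v ∈ K with y_v = 0. The other vertices of K contribute at least 2k + 1 − |K_0|. Every pair in K_0 lies in a set B with z_B ≥ 1, so the nonempty sets B ∩ K_0 form a connected hypergraph on K_0. They therefore contribute at least Σ(|B ∩ K_0| − 1) ≥ |K_0| − 1. This proves the claim.

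Adding (7) gives c_1 + c_2 ≥ 4k + 1. A random integral chain thus has ratio at least (4k + 1)/(3k + 1), which tends to 4/3.

For a deterministic integral chain, take k = 2. Either c_1 ≥ 3, which gives ratio at least 3/2, or c_2 ≥ 7, which gives ratio at least 7/5. ∎

This yields the sharp form of (1) for general graphs.

**Corollary 1.** *There is a rule that assigns a feasible dual to every graph with positive integral weights and has the following property. For all W, G, and i, the dual d assigned to G_i satisfies*

mw(G) ≤ cost(d) + mw(G − d) ≤ (6/5)·mw(G).

*No rule achieves a smaller constant. The best constant is 7/5 for integral rules, and 4/3 in expectation for random integral rules.*

*Proof.* Assign to G_i the dual d^i of Theorem 3. Since d^W − d^i is feasible for G − d^i, the middle expression is at most cost(d^W). The first inequality is (3).

Conversely, take a rule with constant ρ and a graph with W = 2. Let d^1 be the dual assigned to G_1. The guarantee for the graph G_1 itself, with W = i = 1, gives cost(d^1) ≤ ρ·mw(G_1). Add an optimal dual of G − d^1 to obtain d^2, choosing it integral when d^1 is integral. This is a chain of ratio ρ, so the lower bounds of Theorem 3 apply. ∎

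### 2.4. Decomposing into unweighted subgraphs.

A *layering* of G is a list of unweighted subgraphs H_1, …, H_L such that each edge e belongs to at least w(e) of them. Its *value* Σ_s ν(H_s) is at least mw(G).

An integral optimal dual gives a layering of value exactly mw(G): take y_v copies of the star at v and z_B copies of G[B]. One might hope that the integral dual of [11] could be regrouped into W layers, or into a number of layers depending only on W. This is possible in bipartite graphs but not in general.

**Theorem 4.**

1. *Every graph has a layering with W subgraphs and value at most (3/2)·mw(G). In a bipartite graph, the value can be mw(G).*
2. *For every odd n ≥ 3, there is a graph with 2n vertices and W = 2 in which every layering with L subgraphs has value at least (3/2 − L/(2n))·mw(G). In particular, an exact layering needs at least n subgraphs.*

*Proof.* *Part 1.* Let (y, z) be an integral blossom dual of G, and put Z_v = Σ_{B ∋ v} z_B. For s = 1, …, W, set

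- x_s(v) = 1 if s ≤ y_v;
- x_s(v) = 1/2 if s > y_v and s > W − y_v − Z_v;
- x_s(v) = 0 otherwise.

Let H_s consist of the edges uv with x_s(u) + x_s(v) ≥ 1. Then ν(H_s) ≤ Σ_v x_s(v).

Consider an edge uv with y_u ≥ y_v, and put ζ = Σ_{B ⊇ uv} z_B. The edge belongs to H_s whenever s ≤ y_u or s > W − y_v − ζ. So it belongs to at least min(W, y_u + y_v + ζ) ≥ w(uv) layers. The value is at most

Σ_v (3y_v + Z_v)/2 ≤ (3/2)·mw(G),

because |B| ≤ 3k_B.

If G is bipartite, then z = 0. Set x_s(v) = 1 for s ≤ y_v on one side and for s > W − y_v on the other, and set all other values to zero. The same argument gives value mw(G).

*Part 2.* Take a complete graph of weight 2 on a set K of n vertices, with a pendant edge of weight 1 at each vertex. Then mw(G) = n. Assign each v ∈ K to one layer containing its pendant edge, and let K_s be the set assigned to layer s. We have

ν(H_s) ≥ |K_s| + ν(H_s[K ∖ K_s]).

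Choose a maximum matching inside each K_s. Together these form a matching with at least (n − L)/2 edges. An edge chosen inside K_s belongs to some layer t ≠ s, and hence to H_t[K ∖ K_t]. The value is therefore at least n + (n − L)/2. ∎

## 3. Bipartite capacitated b-matching.

Let G now be bipartite, with positive integral quotas b(v) and capacities c(e). A b-matching uses each edge e at most c(e) times and each vertex v at most b(v) times. As in [11], each quota is at most the total capacity at its vertex. Let OPT_i be the maximum weight of a b-matching in G_i.

A dual has nonnegative values y_v on vertices and z_e on edges. Its cost is Σ b(v)y_v + Σ c(e)z_e. It is feasible for G_i if y_u + y_v + z_e ≥ w_i(e) for every edge e = uv. Chains and their ratios are defined as in Definition 2, with OPT_i in place of mw(G_i).

We use the following result of Huang and Kavitha [11, Section 3]. It is their Lemma 2 and the proof of their Theorem 5, applied to each G_i.

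**Proposition 1** (from [11]). *There are vertex potentials 0 = y^0, y^1, …, y^W with y_v^i − y_v^{i−1} ∈ {0, 1} such that y^i, together with z_{uv}^i = (w_i(uv) − y_u^i − y_v^i)⁺, is an optimal dual for G_i.*

Our upper bound applies this proposition to randomly reduced quotas. Vertex potentials then start to rise before the true quotas are filled.

**Theorem 5.** *Every instance has a random integral chain of ratio 4/3, and hence, by averaging, a chain of ratio 4/3. For every ρ < (1+√2)/2, some instance on a path with three edges and W = 2 has no chain of ratio ρ.*

*Proof.* *Upper bound.* For θ ∈ (0, 1], consider the linear program with quotas θb. Proposition 1 holds for rational θ, by scaling b and c. There are only finitely many possible sequences of potentials, and each is optimal for a closed set of values of θ. So the proposition holds for all θ. For each θ, choose the first valid sequence in a fixed order.

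Turn this sequence into a chain by keeping every increase of z_e and ignoring every decrease. Fix i and put

Y = Σ b(v)y_v^i,  Z = Σ c(e)z_e^i.

Let f(θ) be the optimum for G_i with quotas θb. This function is piecewise linear, with f(0) = 0 and f(1) = OPT_i. The line t ↦ tY + Z lies above f and touches it at θ. Hence f′(θ) = Y wherever the derivative exists.

A value z_e decreases in step j only if both endpoints of e increase their potentials, and it then decreases by 1. Such an edge has z_e^{j−1} > 0, so it is used to capacity in every optimal solution for G_{j−1}. The edges of this kind at a vertex v therefore have total capacity at most θb(v). Each is counted at both endpoints, so the ignored decreases cost at most θY/2 in total.

With the true quotas, the i-th dual of the chain thus costs at most

Y + Z + θY/2 = f(θ) + (1 − θ/2)f′(θ).

Choose θ with probability density (1/3)(1 − θ/2)^{−3} on (0, 1]. The expected cost is at most

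(1/3) ∫_0^1 (d/dθ)[(1 − θ/2)^{−2} f(θ)] dθ = (4/3)·f(1).

The density does not depend on i, so the bound holds for all levels.

*Lower bound.* Take a path with weights 1, 2, 1. All quotas and both outer capacities equal N. The middle edge has capacity φN, where 0 < φ < 1 and φN is an integer. Then OPT_1 = φN and OPT_2 = 2N.

Let x be the value that the first dual of a chain puts on the middle edge. The first dual costs at least N(1 − x) + φNx. The second costs at least 2N + φNx, since it must also pay for both outer edges. A chain of ratio ρ therefore satisfies

ρφ ≥ 1 − (1 − φ)x  and  2ρ ≥ 2 + φx.

Multiplying these by φ and 1 − φ, respectively, and adding gives

ρ ≥ (2 − φ)/(φ² − 2φ + 2).

The right side tends to (1+√2)/2 as φ tends to 2 − √2. ∎

## 4. Conclusions and open problems.

With blossom duals, the decomposition theorem of Kao et al. extends exactly to the graphs without an odd net. In every other graph, some weight function forces any sequence of optimal duals to decrease a variable, as the algorithm of Huang and Kavitha does. In the worst case, forbidding decreases costs a factor of 6/5, or 7/5 if the duals must be integral.

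Two gaps remain. For fixed W ≥ 3, Theorem 2 locates the worst ratio of the recursion only between 2 − 1/(⌊W/2⌋ + 1) and 2 − 1/W. For bipartite capacitated b-matching, we do not know whether (1+√2)/2 can be attained.

## References

[1] Bernstein A, Chen J (2026) From unweighted to weighted dynamic matching in non-bipartite graphs: A low-loss reduction. *Proc. SODA*. arXiv:2510.19049.

[2] Bernstein A, Dudeja A, Langley Z (2021) A framework for dynamic matching in weighted graphs. *Proc. STOC*.

[3] Chen J (2026) Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework. arXiv:2611.02105.

[4] Crouch M, Stubbs DM (2014) Improved streaming algorithms for weighted matching, via unweighted matching. *Proc. APPROX/RANDOM*.

[5] Cunningham WH, Marsh AB (1978) A primal algorithm for optimum matching. *Math. Programming Stud.* 8.

[6] Diestel R (2017) *Graph Theory*, 5th ed. (Springer).

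[7] Ding G, Tan L, Zang W (2018) When is the matching polytope box-totally dual integral? *Math. Oper. Res.* 43.

[8] Edmonds J (1965) Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B.

[9] Gabow HN (1985) A scaling algorithm for weighted matching on general graphs. *Proc. FOCS*.

[10] Gamlath B, Kapralov M, Maggiori A, Svensson O, Wajc D (2019) Online matching with general arrivals. *Proc. FOCS*.

[11] Huang C-C, Kavitha T (2017) New algorithms for maximum weight matching and a decomposition theorem. *Math. Oper. Res.* 42.

[12] Kao M-Y, Lam T-W, Sung W-K, Ting H-F (2001) A decomposition theorem for maximum weight bipartite matchings. *SIAM J. Comput.* 31.

[13] Karlin AR, Manasse MS, McGeoch LA, Owicki S (1994) Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11.

[14] Lovász L (1972) A note on factor-critical graphs. *Studia Sci. Math. Hungar.* 7.

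[15] Lovász L (1983) Ear-decompositions of matching-covered graphs. *Combinatorica* 3.

[16] Pettie S (2012) A simple reduction from maximum weight matching to maximum cardinality matching. *Inform. Processing Lett.* 112.
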